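# Layered Co-Separable Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonnegative matrix is generalized separable (GS) if it has a nonnegative factorization in which every term has an anchor row or an anchor column. We show that GS matrices can be factored in polynomial time: if $r$ anchors suffice, our algorithm returns a nonnegative factorization with at most $r$ terms. No assumption on the rank or on uniqueness is needed. If the matrix is normalized, its anchors have margin $\alpha$, and its entries are perturbed by at most $\epsilon$, the error is at most $\mathrm{poly}(r,1/\alpha)\,\epsilon$, independently of the dimensions. In contrast, finding the anchors is NP-hard, and their least number cannot be approximated within $n^{1-\gamma}$ for $n\times n$ matrices unless P = NP. The algorithm avoids this obstacle by returning a triangular sum of co-separable matrices. When $r$ is the nonnegative rank, it also finds at most $2r$ rows and columns that reconstruct the matrix, and the factor 2 is optimal.

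## 1 Introduction

Nonnegative matrix factorization (NMF) writes a matrix $M\in\mathbb R^{m\times n}_+$ as $UV$, with $U\in\mathbb R^{m\times r}_+$ and $V\in\mathbb R^{r\times n}_+$. The least possible inner dimension $r$ is the nonnegative rank, $\operatorname{rank}_+(M)$. The problem is NP-hard [14]. It becomes tractable, even under noise, when $M$ is separable, that is, when the columns of $U$ occur among those of $M$ [1]. For a word-document matrix, this covers the case where every topic has a pure document and, after transposition, the case where every topic has an anchor word.

Two later models use rows and columns together. Pan and Ng [11] call $M$ co-separable if

$$M=P\,M(\mathcal R,\mathcal C)\,Q,\qquad P,Q\ge0,\quad P(\mathcal R,:)=I,\quad Q(:,\mathcal C)=I,\tag{1}$$

for a row set $\mathcal R$ and a column set $\mathcal C$. The submatrix $M(\mathcal R,\mathcal C)$ is the core. Pan and Gillis [10] allow some topics to have a pure document while the others have an anchor word.

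**Definition 1** ([10]). A *generalized separable (GS) decomposition* of $M$ is an identity

$$M=M(:,\mathcal C)H+WM(\mathcal R,:),\qquad H,W\ge0,\quad H(:,\mathcal C)=I,\quad W(\mathcal R,:)=I.\tag{2}$$

The indices in $\mathcal R$ and $\mathcal C$ are its *anchors*, and $|\mathcal R|+|\mathcal C|$ is its *size*. The least size is denoted by $\operatorname{gs}(M)$.

Note that (2) forces $M(\mathcal R,\mathcal C)=0$. The GS model is far weaker than separability: there are matrices with $\operatorname{gs}(M)\le 6$ that need arbitrarily many anchors from either side alone [10]. To our knowledge, neither a polynomial-time algorithm nor a hardness result was known for it, even without noise.

Pan and Ng study the intersection of the two models. They end by asking for a structure theory of co-separable matrices that leads to algorithms with guarantees under noise. We show that such a theory also solves the GS model, once several cores are allowed.

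Throughout, row indices and column indices are regarded as disjoint sets, and $\|\cdot\|$ is the largest absolute value of an entry.

**Definition 2.** Give each row or column index $p$ a *level* $z_p\in[0,1]$, and let $\mathcal R_\lambda$ and $\mathcal C_\lambda$ be the rows and columns of level $\lambda$. A *layered co-separable factorization* is an identity

$$M=\sum_\lambda P_\lambda\,M(\mathcal R_\lambda,\mathcal C_\lambda)\,Q_\lambda,\qquad P_\lambda,Q_\lambda\ge0,\quad P_\lambda(\mathcal R_\lambda,:)=I,\quad Q_\lambda(:,\mathcal C_\lambda)=I,\tag{3}$$

where $P_\lambda$ vanishes on the rows of level less than $\lambda$, and $Q_\lambda$ vanishes on the columns of level greater than $\lambda$. Its *width* is $\sum_\lambda\min\{|\mathcal R_\lambda|,|\mathcal C_\lambda|\}$.

Model (1) is the case where the core has level $1/2$, the other rows have level 1 and the other columns have level 0. Model (2) is the case where $\mathcal C$ and the rows outside $\mathcal R$ have level 1, and all other indices have level 0.

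Our main result is a polynomial-time algorithm that computes, for every rational $M\ge0$, an exact NMF of inner dimension at most $\operatorname{gs}(M)$ (Theorem 3). The algorithm is robust. Suppose that $M$ is normalized, has $r$ anchors with margin $\alpha$, and is observed with entrywise noise $\epsilon$. Then the output has inner dimension $r$ and satisfies

$$\|M-UV\|=O\big(r^4(r+1/\alpha)^2\,\epsilon/\alpha\big)$$

(Theorem 2). The output has the form (3). Unless P = NP, it cannot be required to have the form (2), even with a much larger size (Theorem 1).

### 1.1 Related Problems

For $\mathcal R=\emptyset$, our problem is near-separable NMF. Arora, Ge, Kannan and Moitra [1] solved it when every anchor is far from the convex hull of the other anchors. We borrow this hypothesis, in the maximum norm, and their idea of filtering and clustering nearly equal columns. We impose the hypothesis on the anchor rows and the anchor columns separately, and require no further conditioning.

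Linear programs with a trace budget were introduced for separable NMF in [2] and refined in [6]. Pan and Gillis [10] extended them to the equation

$$M=MX+YM,\qquad X,Y\ge0,\tag{4}$$

and proposed a gradient method and a greedy heuristic. Equation (4) is our starting point. What is new is that its fractional solutions can be turned into factorizations, although in general they do not reveal the anchors.

Co-separability is equivalent to the separability of both $M$ and $M^T$ [11, Property 3], so a single core can be found by one-sided methods. It has been extended to tensors in [3]. Equation (4) does not split in this way.

General algorithms for exact NMF have exponent $O(r^2)$ [9], and enumerating the anchors takes $(m+n)^{O(r)}$ time. Ge and Zou [5] give a polynomial-time algorithm for another extension of separability. Their hypotheses imply that the factorization is unique. GS factors are often not unique, since $(H,W)$ can be replaced by $(H+TM(\mathcal R,:),\,W-M(:,\mathcal C)T)$ whenever both matrices are nonnegative. For this reason we measure the error on the product $UV$.

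### 1.2 The Outline

Section 2 shows that every solution of (4) splits $M$ into nonnegative layers, and that suitably ordered approximate solutions can be rounded stably.

Section 3 compares (2) with (3) and proves that selecting anchors is NP-hard.

Section 4 constructs the required order from noisy data and proves the guarantees of the algorithm.

## 2 Properties of Layered Co-Separable Matrices

We first record why (3) is useful for NMF.

**Property 1 (Nonnegative rank).** *If (3) holds, then $\operatorname{rank}_+(M)=\sum_\lambda\operatorname{rank}_+M(\mathcal R_\lambda,\mathcal C_\lambda)$. Moreover, (3) gives an explicit NMF whose inner dimension is the width.*

*Proof.* Factoring each core gives the inequality $\le$. Multiplying each core into $P_\lambda$ or $Q_\lambda$, whichever leaves the smaller inner dimension, gives the last statement.

The reverse inequality is the usual argument for block triangular matrices. By (3), $M_{ij}=0$ when $z_i<z_j$. A nonnegative rank-one matrix that is nonzero on two different cores is positive at such an entry. Hence each term of an NMF of $M$ meets at most one core. ∎

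The next property explains where the layers come from. It uses two classical theorems.

* *Hausdorff's theorem* [4, §VII.3]. If $\sum_{t=0}^b(-1)^t\binom bt\mu_{a+t}\ge0$ for all integers $a,b\ge0$, then $(\mu_a)$ is the moment sequence of a finite nonnegative measure on $[0,1]$.
* *The Frobenius–Victory theorem* [13]. Suppose that the Frobenius normal form of a nonnegative matrix has $c$ diagonal blocks of spectral radius $\lambda$. Then the cone of its nonnegative left eigenvectors for $\lambda$ has at most $c$ generators, and so does the cone of right eigenvectors.

**Property 2 (Spectral splitting).** *Let $M\ge0$ satisfy (4). Then $M$ is a finite sum of nonnegative matrices $M_\lambda$, with $\lambda\in[0,1]$, such that*

$$M_\lambda X=\lambda M_\lambda,\qquad YM_\lambda=(1-\lambda)M_\lambda .$$

*If in addition $X_{sj}\le X_{ss}$ and $Y_{ik}\le Y_{kk}$ for all indices, then*

$$\operatorname{rank}_+(M)\le\operatorname{trace}(X)+\operatorname{trace}(Y).$$

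*Proof.* Since $YM=M(I-X)$, we have $M(I-X)^bX^a=Y^bMX^a\ge0$. Hausdorff's theorem therefore applies to each entry of the sequence $MX^a$. It gives a matrix $\nu$ of nonnegative measures on $[0,1]$ with $Mf(X)=\int f\,d\nu$ for every polynomial $f$.

Taking for $f$ the square of the characteristic polynomial of $X$ shows that $\nu$ has finite support. Put $M_\lambda=\nu(\{\lambda\})$. Let $f_\lambda$ be a polynomial equal to 1 at $\lambda$ and to 0 on the rest of the support. Then $M_\lambda=Mf_\lambda(X)$, so

$$M_\lambda X=\int xf_\lambda(x)\,d\nu=\lambda M_\lambda,\qquad YM_\lambda=M(I-X)f_\lambda(X)=(1-\lambda)M_\lambda .$$

In the Frobenius normal forms, let $c_\lambda$ count the diagonal blocks of $X$ of spectral radius $\lambda$, and let $d_\lambda$ count those of $Y$ of spectral radius $1-\lambda$. The Frobenius–Victory theorem, applied to the rows and to the columns of $M_\lambda$, gives $\operatorname{rank}_+(M_\lambda)\le\min\{c_\lambda,d_\lambda\}$.

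Every column sum of a diagonal block of $X$ is at most the trace of that block, and hence so is its spectral radius. The same holds for $Y$, using row sums. Therefore

$$\operatorname{rank}_+(M)\le\sum_\lambda\big(\lambda c_\lambda+(1-\lambda)d_\lambda\big)\le\operatorname{trace}(X)+\operatorname{trace}(Y).\qquad∎$$

The hypotheses of Property 2 are among the constraints of the noiseless convex model of [10]. For matrices scaled as in [10], the value of that model thus lies between $\operatorname{rank}_+(M)$ and $\operatorname{gs}(M)$.

### 2.1 Stability of the Layers

The proof above uses all powers of $X$ and $Y$, which can amplify noise exponentially. We now give linear constraints that prevent this.

The letters $i,k$ denote rows, the letters $j,s,t$ denote columns, and $p,q$ denote indices of either kind. For a preorder $\succeq$, we write $p\succ q$ if $p\succeq q$ and $q\not\succeq p$.

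**Definition 3.** Let $r\ge1$. An *$r$-order* is a preorder $\succeq$ on all indices, together with a set $\mathcal D$ of indices, such that:

1. the rows outside $\mathcal D$ are equivalent and lie strictly above all other indices, and the columns outside $\mathcal D$ are equivalent and lie strictly below all other indices;
2. for each column $j\in\mathcal D$, at most $r$ columns satisfy $s\succeq j$, and for each row $i\in\mathcal D$, at most $r$ rows satisfy $i\succeq k$.

Fix an $r$-order, a number $\delta\ge0$, and a matrix $B\ge0$ with $B_{ij}=0$ unless $i\succeq j$. Consider the following linear system in $z\in[0,1]^{m+n}$, $X\in\mathbb R_+^{n\times n}$ and $Y\in\mathbb R_+^{m\times m}$:

$$X_{jj}=z_j,\qquad Y_{ii}=1-z_i,\qquad z_p\ge z_q\ \text{ if }p\succeq q;\tag{5a}$$

$$X_{sj}=0\ \text{ unless }s=j\text{ or }s\succ j,\qquad Y_{ik}=0\ \text{ unless }i=k\text{ or }i\succ k;\tag{5b}$$

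$$\sum_{s:\,p\succeq s\succ j}X_{sj}\le z_p-z_j\ \text{ if }p\succeq j,\qquad\sum_{k:\,i\succ k\succeq p}Y_{ik}\le z_i-z_p\ \text{ if }i\succeq p;\tag{5c}$$

$$|(B-BX-YB)_{ij}|\le\delta\,(z_i-z_j)\ \text{ if }i\succeq j;\tag{5d}$$

$$\operatorname{trace}(X)+\operatorname{trace}(Y)\le r.\tag{5e}$$

Constraint (5c) will bound the eigenvectors of $X$ and $Y$. The factor $z_i-z_j$ in (5d) makes small gaps between levels harmless.

**Property 3 (Rounding).** *From any rational solution of (5) one can compute, in polynomial time, a matrix $\hat B$ and a layered co-separable factorization of $\hat B$ with levels $z$ and width at most $r$, such that $\|B-\hat B\|\le5r^3\delta$.*

*Proof.* The width of the levels $z$ satisfies

$$\sum_\lambda\min\{|\mathcal R_\lambda|,|\mathcal C_\lambda|\}\le\sum_\lambda\big(\lambda|\mathcal C_\lambda|+(1-\lambda)|\mathcal R_\lambda|\big)=\operatorname{trace}(X)+\operatorname{trace}(Y)\le r.\tag{6}$$

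**Step 1: eigenvectors.** By (5b) and (5c), an off-diagonal entry $X_{tj}$ is nonzero only if $z_t>z_j$. Likewise, an off-diagonal entry $Y_{ik}$ is nonzero only if $z_i>z_k$. We can therefore define $Q\in\mathbb R_+^{n\times n}$ and $P\in\mathbb R_+^{m\times m}$, with unit diagonals, by the recursions

$$Q_{sj}=\frac{\sum_{t\succ j}Q_{st}X_{tj}}{z_s-z_j}\ \text{ if }z_s>z_j,\qquad P_{ik}=\frac{\sum_{k'\prec i}Y_{ik'}P_{k'k}}{z_i-z_k}\ \text{ if }z_i>z_k.\tag{7}$$

All other off-diagonal entries are zero. These are triangular linear systems, so they can be solved in polynomial time.

We claim that $Q_{sj}\le1$, and that $Q_{sj}=0$ unless $s\succeq j$. Use induction in decreasing order of $z_j$. Every nonzero term in the numerator has $s\succeq t\succ j$ and $Q_{st}\le1$. If there is such a term, then $s\succeq j$, and (5c) with $p=s$ bounds the numerator by $z_s-z_j$. This proves the claim. Symmetrically, $P_{ik}\le1$, and $P_{ik}=0$ unless $i\succeq k$.

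Let $Z_1$ and $Z_2$ be the diagonal matrices of row levels and column levels. Then (7) gives $QX=Z_2Q$ and $YP=P(I-Z_1)$. The operator $\mathcal L(T)=T-TX-YT$ therefore satisfies

$$\mathcal L(PTQ)=P(Z_1T-TZ_2)Q.\tag{8}$$

Its entries are

$$\mathcal L(T)_{ij}=(z_i-z_j)T_{ij}-\sum_{s\succ j}T_{is}X_{sj}-\sum_{k\prec i}Y_{ik}T_{kj}.\tag{9}$$

**Step 2: the factorization.** Let $S_{ij}=B_{ij}$ if $z_i=z_j$, and $S_{ij}=0$ otherwise. Put $\hat B=PSQ$.

A nonzero term $P_{ik}S_{ks}Q_{sj}$ has $i\succeq k\succeq s\succeq j$. If $z_i=z_j$, it also has $k=i$ and $s=j$. Hence $\Delta=B-\hat B$ vanishes outside

$$\Omega=\{(i,j):i\succeq j,\ z_i>z_j\}.$$

In particular, $\hat B$ has the form (3) with $P_\lambda=P(:,\mathcal R_\lambda)$ and $Q_\lambda=Q(\mathcal C_\lambda,:)$. By (8), $\mathcal L(\hat B)=0$. Thus (5d) gives $|\mathcal L(\Delta)_{ij}|\le\delta(z_i-z_j)$ on $\Omega$.

**Step 3: entries with both indices in $\mathcal D$.** Let $T$ be the indicator matrix of $\Omega$, and let $F=\delta PTQ\pm\Delta$, with either sign. Outside $\Omega$ we have $F\ge0$. Since $P\ge I$, $Q\ge I$ and $Z_1T-TZ_2\ge0$ entrywise, (8) gives $\mathcal L(F)\ge0$ on $\Omega$.

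Apply (9) to $F$ at $(i,j)\in\Omega$. Every entry of $F$ that has a nonzero coefficient in the two sums has a level difference smaller than $z_i-z_j$. Induction on this difference gives $F\ge0$ everywhere. Thus $|\Delta|\le\delta PTQ$ entrywise. Step 1 and Definition 3 now give

$$|\Delta_{ij}|\le r^2\delta\qquad\text{for }i,j\in\mathcal D.$$

**Step 4: the other entries.** For $(i,j)\in\Omega$, apply (9) to $\Delta$. Only terms with $i\succeq s$ or $k\succeq j$, respectively, contribute to the two sums. Using (5c) with $p=i$ in the first sum and $p=j$ in the second, we get

$$|\Delta_{ij}|\le\delta+\max_{s\succ j}|\Delta_{is}|+\max_{k\prec i}|\Delta_{kj}|,\tag{10}$$

where an empty maximum is zero. All the columns $s$ and rows $k$ here belong to $\mathcal D$.

If $j\in\mathcal D$, the last term is at most $r^2\delta$. A strictly increasing chain of columns starting at $j$ has at most $r$ members. Iterating (10) therefore gives $|\Delta_{ij}|\le r(1+r^2)\delta\le2r^3\delta$. The same bound holds if $i\in\mathcal D$. If neither index is in $\mathcal D$, one more use of (10) gives $|\Delta_{ij}|\le\delta+4r^3\delta\le5r^3\delta$. ∎

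## 3 The Relationship with Generalized Separable NMF

A GS decomposition is a layered factorization with levels 0 and 1. We now show that intermediate levels can save a great deal, and that avoiding them is NP-hard.

**Example 1.** Let $G$ be a $d$-uniform hypergraph, $d\ge3$, with $v$ vertices and vertex-edge incidence matrix $N$. Define

$$M_G=\begin{pmatrix}1&\mathbf 1^T&(d-1)\mathbf 1^T&0\\0&I&N&\mathbf 1\\0&N^T&N^TN&(d-1)\mathbf 1\\0&0&0&1\end{pmatrix}.$$

The rows and the columns are both labeled, in order, by a symbol $a$, the vertices, the edges and a symbol $b$. For a vertex $u$, let $h_u$ be the row vector $(0,\,I(u,:),\,N(u,:),\,0)$. With $e_a,e_b$ denoting unit vectors,

$$M_G=e_aM_G(a,:)+\sum_uh_u^Th_u+M_G(:,b)e_b^T.\tag{11}$$

This is a layered factorization with the three cores $1$, $I_v$ and $1$. The submatrix on $a$, the vertices and $b$ is unit triangular. Hence $\operatorname{rank}(M_G)=\operatorname{rank}_+(M_G)=v+2$ for every $G$.

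For a vertex set $T$, let $\mu(T)$ be the number of edges contained in $T$. The *support size* of a solution of (4) is the number of nonzero rows of $X$ plus the number of nonzero columns of $Y$. Minimizing it is the idealized model of [10]. Padding $H$ and $W$ with zeros turns a GS decomposition into a solution of (4) of the same size.

**Property 4 (Anchors and colorings).**

*(i) If $G$ is 2-colorable, then $\operatorname{gs}(M_G)=v+2$.*

*(ii) Let $(X,Y)$ solve (4) for $M_G$. Let $T_1$ and $T_0$ be the sets of vertices with $X_{uu}=1$ and with $Y_{uu}=1$, respectively. Then the support size is at least*

$$2v+2-\big(|T_0|-\mu(T_0)\big)-\big(|T_1|-\mu(T_1)\big).\tag{12}$$

*If $(X,Y)$ comes from a GS decomposition, then $T_0$ and $T_1$ partition the vertices.*

*Proof.* Write $M=M_G$.

(i) Let $T$ be a color class, and put

$$h_a=M(a,:)-\sum_{u\in T}h_u,\qquad w_b=M(:,b)-\sum_{u\notin T}h_u^T.$$

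These vectors are nonnegative because each edge has at most $d-1$ vertices of either color. Since $M(:,u)=e_a+h_u^T$ and $M(u,:)=h_u+e_b^T$, identity (11) becomes

$$M=M(:,a)h_a+\sum_{u\in T}M(:,u)h_u+\sum_{u\notin T}h_u^TM(u,:)+w_bM(b,:).$$

The identity constraints in (2) hold by inspection. The size is $v+2$, which equals the rank and is therefore minimal.

(ii) By nonnegativity, $X_{sj}>0$ requires the support of column $s$ to lie in that of column $j$. The analogous statement holds for $Y$ and the rows.

Let $u$ be a vertex. Apart from column $u$, the columns that are nonzero in row $u$ are $b$ and the edges through $u$. Each of them is nonzero in row $b$ or in another vertex row, where column $u$ vanishes. The same reasoning applies to rows, with $a$ in place of $b$. Thus entry $(u,u)$ of (4) reads $X_{uu}+Y_{uu}=1$.

Column $a$ and row $b$ are unit vectors, and no other column or row has the same support. So we also get $X_{aa}+Y_{aa}=X_{bb}+Y_{bb}=1$. The labels considered so far therefore contribute at least $2v+2-|T_0|-|T_1|$ to the support size. In a GS decomposition all diagonal entries are 0 or 1, which proves the last assertion.

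Now let $f$ be an edge contained in $T_1$. For $u\in f$, the equality $X_{uu}=1$ forces $YM(:,u)=0$. Since $M(:,f)\le\sum_{u\in f}M(:,u)$, we get $YM(:,f)=0$. Hence $M(:,f)=MX(:,f)$.

By the support condition, only the columns $a$, $f$ and $u\in f$ can occur in this combination. If $X_{ff}=0$, the vertex rows force $X_{uf}=1$ for all $u\in f$. Row $a$ then gives $d-1\ge d$, which is false. So $X_{ff}>0$. Symmetrically, $Y_{ff}>0$ for every edge $f\subseteq T_0$. Adding these contributions gives (12). ∎

We use two known hardness results. Deciding whether a 3-uniform hypergraph is 2-colorable is NP-complete [8]. For every fixed $\gamma>0$, it is NP-hard to find an independent set containing a fraction $\gamma$ of the vertices of a 2-colorable 4-uniform hypergraph [7].

**Theorem 1 (Hardness of selecting anchors).** *Fix $\gamma\in(0,1)$.*

*(i) Deciding whether $\operatorname{gs}(M)=\operatorname{rank}(M)$ is NP-complete.*

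*(ii) For $n\times n$ matrices, approximating $\operatorname{gs}(M)$ within a factor $n^{1-\gamma}$ is NP-hard.*

*(iii) Given $M$ with $\operatorname{gs}(M)=\operatorname{rank}(M)=r$, it is NP-hard to find a solution of (4) with support size at most $(2-\gamma)r$.*

*Proof.* (i) For given anchors, (2) is a linear feasibility problem, so the problem is in NP. By Property 4, $\operatorname{gs}(M_G)=v+2$ if and only if $G$ is 2-colorable.

(ii) Let $G$ be 3-uniform, with $v$ vertices and $w\ge1$ edges. Fix an integer $t\ge1$ and put $q=vw+t$. Replace each vertex by $2q$ copies. Replace each edge by all sets consisting of $t$ copies of each of its three vertices. For the resulting hypergraph $G'$, the matrix $M_{G'}$ has order $n=O_t(q^{3t+1})$.

If $G$ is 2-colorable, so is $G'$, and $\operatorname{gs}(M_{G'})=2qv+2=O(q^2)$.

Otherwise, take any 2-coloring of $G'$, and give each vertex of $G$ a color held by at least $q$ of its copies. Some edge of $G$ becomes monochromatic, so at least $\binom qt^3$ edges of $G'$ are monochromatic. By Property 4(ii), $\operatorname{gs}(M_{G'})=\Omega_t(q^{3t})$.

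The gap is $\Omega_t(n^{(3t-2)/(3t+1)})$. It remains to take $t$ large.

(iii) Let $G$ be 2-colorable and 4-uniform, so that $r=v+2$. By (12), a solution of support size at most $(2-\gamma)r$ gives a set $T\in\{T_0,T_1\}$ with $|T|-\mu(T)\ge\gamma v/2-1$. Deleting one vertex from each edge inside $T$ leaves an independent set of at least this size. ∎

## 4 Optimization Models and Algorithms

We use the following noise model.

**Definition 4.** Let $r\ge1$, $0<\alpha\le1$ and $\epsilon\ge0$. A matrix $A\in[0,1]^{m\times n}$ is an *$(r,\alpha,\epsilon)$-observation* of $M\in[0,1]^{m\times n}$ if $\|A-M\|\le\epsilon$ and $M$ has a decomposition (2) of size at most $r$ with two properties.

* *Normalization.* The column sums of $H$ and the row sums of $W$ are at most 1.
* *Margin.* Each anchor column is at distance at least $\alpha$, in $\|\cdot\|$, from the convex hull of the origin and the other anchor columns. The same holds for the anchor rows.

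**Remark 1.** The normalization is automatic when $M$ has constant positive row sums and constant positive column sums, which is the scaling used in [10]. It can always be arranged by a diagonal scaling, as shown in the proof of Theorem 3. Observed entries outside $[0,1]$ can be clipped. Rows and columns that are not anchors may be arbitrarily close to anchors.

Put

$$L=r+2/\alpha,\qquad\eta=22L\epsilon,\qquad\delta_1=45L\epsilon,\qquad\delta_2=26rL\delta_1/\alpha.$$

Note that $L\ge3$. In Sections 4.1 and 4.2, $A$ is an $(r,\alpha,\epsilon)$-observation of $M$ with

$$\epsilon\le\frac{\alpha}{2000L^2}.\tag{13}$$

Our aim is to find an $r$-order for which (5) is feasible, without finding the anchors.

### 4.1 The Dictionary

We first discard the near-duplicates of the anchors. We treat the columns; the rows are treated by transposition.

Write $M_j$ and $A_j$ for the $j$th columns. A *mixture* is a probability vector $x$ on the columns together with one extra column, which is zero in $M$, $A$ and $H$.

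**Property 5 (Mixtures near an anchor).** *Let $c\in\mathcal C$, let $x$ be a mixture, and put $\tau=\|M_c-Mx\|$. Then*

$$1-(Hx)_c\le2\tau/\alpha,\qquad\sum_jx_j\|M_j-M_c\|\le L\tau.$$

*Proof.* Since $M(\mathcal R,c)=0$, we have $\|M(\mathcal R,:)x\|\le\tau$. The normalization of $W$ and (2) then give $\|M_c-M(:,\mathcal C)Hx\|\le2\tau$.

Put $\theta=1-(Hx)_c$. The other entries of $Hx$ sum to at most $\theta$. By the margin, the last norm is therefore at least $\alpha\theta$. This proves the first inequality.

For the second, write

$$M_j-M_c=\sum_{s\in\mathcal C\setminus\{c\}}H_{sj}M_s-(1-H_{cj})M_c+WM(\mathcal R,j).$$

The sum over $s$ and the vector $(1-H_{cj})M_c$ both have entries in $[0,1-H_{cj}]$. Hence

$$\|M_j-M_c\|\le1-H_{cj}+\sum_{i\in\mathcal R}M_{ij}.$$

Averaging with the weights $x_j$ gives at most $2\tau/\alpha+r\tau$. ∎

Taking $x$ to be a point mass, and using $\alpha/8+2\epsilon\le\alpha/4$, we obtain

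$$\|A_j-A_c\|\le\alpha/8\quad\Longrightarrow\quad H_{cj}\ge1/2.\tag{14}$$

Call a column $j$ *sharp* if it passes the following two tests.

* **(T1)** For every column $s$ with $\|A_s-A_j\|\le\alpha/8$, we have $A_j\le2A_s+3\epsilon$ entrywise.
* **(T2)** For every mixture $x$, we have $\sum_sx_s\|A_s-A_j\|\le L\|A_j-Ax\|+3L\epsilon$.

Test (T2) is a linear program. Choose greedily a maximal set of sharp columns whose pairwise distances exceed $2\eta$, and do the same for the rows. The union $\mathcal D_0$ of these two sets is the *dictionary*.

**Property 6 (Isolated representatives).** *There are distinct columns $\hat c\in\mathcal D_0$, one for each $c\in\mathcal C$, such that $\|A_{\hat c}-A_c\|\le\eta$ and*

$$\|A_{\hat c}-Ax\|\ge\frac{\alpha}{9L}\tag{15}$$

*for every mixture $x$ of the zero column and the columns in $\mathcal D_0\setminus\{\hat c\}$. The same holds for the anchor rows.*

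*Proof.* Let $c\in\mathcal C$. If $\|A_s-A_c\|\le\alpha/8$, then (14) gives $M_c\le2M_s$. So $c$ passes (T1). By Property 5,

$$\sum_sx_s\|A_s-A_c\|\le2\epsilon+L\big(\|A_c-Ax\|+2\epsilon\big),$$

so $c$ also passes (T2).

Next, let $j$ be a sharp column with $\|A_j-A_c\|\le\alpha/8$. We claim that $\|A_j-A_c\|\le\eta$.

Test (T1) with $s=c$ gives $A_{ij}\le5\epsilon$ for $i\in\mathcal R$, and hence $M_{ij}\le6\epsilon$. Let $x$ be the mixture with weights $H(:,j)$ on $\mathcal C$ and the remaining weight on the zero column. Then $M_j-Mx=WM(\mathcal R,j)$, so $\|A_j-Ax\|\le8\epsilon$. Test (T2) for $j$ gives $H_{cj}\|A_c-A_j\|\le11L\epsilon$. The claim follows from (14).

By maximality, some $\hat c\in\mathcal D_0$ lies within $2\eta\le\alpha/8$ of $A_c$. By the claim, it lies within $\eta$. Every other dictionary column is farther than $\alpha/8$ from $A_c$, since otherwise it would lie within $2\eta$ of $A_{\hat c}$. The zero column is also farther than $\alpha/8$, because $\|A_c\|\ge\alpha-\epsilon$.

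For a mixture $x$ as in the statement, (T2) for $c$ therefore gives

$$\|A_{\hat c}-Ax\|\ge\frac{\alpha}{8L}-3\epsilon-\eta\ge\frac{\alpha}{9L},$$

where the last step uses (13). Finally, different anchors have different representatives because $\alpha-2\epsilon>2\eta$. ∎

### 4.2 Ordering the Dictionary

Let $\mathcal F$ be the polytope of pairs $X,Y\ge0$ such that:

* the rows of $X$ and the columns of $Y$ outside $\mathcal D_0$ vanish;
* the column sums of $X$ and the row sums of $Y$ are at most 1;
* $\|A-AX-YA\|\le\delta_1$.

As before, a pair has levels $z_j=X_{jj}$ and $z_i=1-Y_{ii}$. We build an order by probing pairs of variables, a standard device in integer programming [12].

1. For distinct $p,q\in\mathcal D_0$, declare $p\succeq q$ if no point of $\mathcal F$ has $z_q=1$ and $z_p=0$. Take the reflexive and transitive closure.
2. Remove simultaneously every column $j$ with more than $r$ columns $s\succeq j$, and every row $i$ with more than $r$ rows $k\preceq i$. Call the remaining set $\mathcal D$, and restrict $\succeq$ to it.
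3. Place the rows outside $\mathcal D$ in one class at the top, and the columns outside $\mathcal D$ in one class at the bottom.

The result is an $r$-order. Let $B_{ij}=A_{ij}$ if $i\succeq j$, and $B_{ij}=0$ otherwise.

**Property 7 (Feasibility).** *We have $\|A-B\|\le\delta_1$. Moreover, (5) with $\delta=\delta_2$ has a solution in which $X_{jj}=1$ for every representative column $j$, and $Y_{ii}=1$ for every representative row $i$.*

*Proof.* If $i\not\succeq j$, then $i,j\in\mathcal D$, and some point of $\mathcal F$ has $X_{jj}=Y_{ii}=1$. For this point, $(AX+YA)_{ij}\ge2A_{ij}$. Hence $A_{ij}\le\delta_1$, which proves the first assertion.

**Step 1: a reference point.** Let $\hat{\mathcal C}$ and $\hat{\mathcal R}$ be the sets of representatives. For $c\in\mathcal C$, put $X^\circ_{\hat c\hat c}=1$, and put $X^\circ_{\hat cj}=H_{cj}$ for $j\notin\hat{\mathcal C}$. All other entries of $X^\circ$ are zero. Define $Y^\circ$ from $W$ in the same way.

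Consider entry $(i,j)$ of $A-AX^\circ-Y^\circ A$. If neither index is a representative, comparison with (2) bounds its absolute value by $\epsilon+2(\eta+\epsilon)\le\delta_1$. Otherwise, its absolute value is at most $\|A(\hat{\mathcal R},\hat{\mathcal C})\|\le2\eta+\epsilon$. So $(X^\circ,Y^\circ)\in\mathcal F$.

The levels $z^\circ$ of this point are 0 or 1. They are therefore monotone along every declared relation, and hence along the closure. Only representative columns can lie above a representative column, and only representative rows can lie below a representative row. So no representative is removed, and $z^\circ$ is monotone for the final order.

**Step 2: coefficients that violate the order are small.** Let $s\in\hat{\mathcal C}$, and let $j$ be a column with $s\not\succeq j$. Then $j\in\mathcal D$, and some $(X,Y)\in\mathcal F$ has $X_{jj}=1$ and $X_{ss}=0$.

Column $j$ of the residual of $(X,Y)$ gives $YA_j\le\delta_1$ entrywise. The reference point gives $X^\circ_{sj}A_s\le A_j+\delta_1$. Multiplying the latter inequality by $Y$, we get

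$$X^\circ_{sj}\,\|YA_s\|\le2\delta_1.$$

On the other hand, $X_{ss}=0$, so (15) and (13) give

$$\|YA_s\|\ge\|A_s-AX(:,s)\|-\delta_1\ge\frac{\alpha}{9L}-\delta_1\ge\frac{\alpha}{12L}.$$

Therefore $X^\circ_{sj}\le24L\delta_1/\alpha$. Symmetrically, $Y^\circ_{ik}\le24L\delta_1/\alpha$ whenever $i\not\succeq k$.

**Step 3: verification of (5).** Set the entries considered in Step 2 to zero, and call the result $(X^*,Y^*)$. Constraints (5a) and (5e) hold with $z=z^\circ$.

A remaining nonzero off-diagonal entry $X^*_{sj}$ has $s\succeq j$ and $z_s=1>z_j$, so $s\succ j$. The same reasoning applies to $Y^*$. This gives (5b).

Consider the first sum in (5c). If $z_j=1$, it vanishes because column $j$ of $X^*$ is a unit vector. If $z_p=0$, it vanishes because no column $s\preceq p$ is a representative. In the remaining case, the right side is 1 and the column sum bound applies. The second sum is treated symmetrically.

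For (5d), let $i\succeq j$. Monotonicity of $z$ implies $B(\hat{\mathcal R},\hat{\mathcal C})=0$. If $z_i=z_j$, then $j\in\hat{\mathcal C}$ or $i\in\hat{\mathcal R}$, and so the residual is exactly zero.

Otherwise $z_i-z_j=1$. The residual of the reference point on $A$ is at most $\delta_1$. Replacing $A$ by $B$ changes it by at most $3\delta_1$. At most $r$ coefficients were set to zero in column $j$ of $X^\circ$ and row $i$ of $Y^\circ$ together, and the entries of $B$ are at most 1. The residual is therefore at most

$$4\delta_1+24rL\delta_1/\alpha\le\delta_2.\qquad∎$$

### 4.3 The Algorithm and Its Guarantees

**Algorithm 1** (Layered co-separable NMF).

*Input:* a rational matrix $A\in[0,1]^{m\times n}$, an integer $r$, and rationals $\alpha,\epsilon$.

1. If (13) fails, return $U=0$ and $V=0$.
2. Build the dictionary $\mathcal D_0$ as in Section 4.1.
3. Build the $r$-order and the matrix $B$ as in Section 4.2.
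4. Find a solution of (5) with $\delta=\delta_2$. If there is none, report failure.
5. Compute $P$ and $Q$ from (7), and form $\hat B=PSQ$.
6. Return the NMF $UV=\hat B$ given by Property 1, padded with zeros to inner dimension $r$.

The algorithm solves $O((m+n)^2)$ linear programs. Its running time is polynomial in the bit length of the input.

**Theorem 2 (Robust factorization).** *If $A$ is an $(r,\alpha,\epsilon)$-observation of $M$, then Algorithm 1 returns $U\in\mathbb R^{m\times r}_+$ and $V\in\mathbb R^{r\times n}_+$ with*

$$\|M-UV\|\le E:=6000\,r^4\Big(r+\frac2\alpha\Big)^2\frac{\epsilon}{\alpha}.$$

*Under (13), this holds for every solution chosen in line 4.*

*Proof.* If (13) fails, then $E>1\ge\|M\|$. Otherwise (5) is feasible by Property 7. Properties 3 and 7 give

$$\|M-\hat B\|\le\epsilon+\delta_1+5r^3\delta_2=\epsilon+45L\epsilon+5850\,r^4L^2\epsilon/\alpha\le E.\qquad∎$$

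Without noise, all the hypotheses can be dropped.

**Theorem 3 (Exact factorization).** *There is a deterministic polynomial-time algorithm that, given any rational $M\ge0$, computes a rational NMF of $M$ with inner dimension at most $\operatorname{gs}(M)$.*

*Proof.* Assume $M\ne0$, and delete its zero rows and columns. This does not change $\operatorname{gs}(M)$.

Let $\sigma_i$ and $\omega_j$ be the row sums and the column sums. Replace $M_{ij}$ by $\kappa M_{ij}/(\sigma_i\omega_j)$, where $\kappa>0$ makes the largest entry equal to 1. In any decomposition (2), this replaces $H_{cj}$ by $H_{cj}\omega_c/\omega_j$. Before scaling we have $M\ge M(:,\mathcal C)H$, so $\sum_cH_{cj}\omega_c\le\omega_j$. Thus the new $H$ is normalized, and likewise the new $W$.

Take a decomposition of the scaled matrix of minimum size. No anchor is a nonnegative combination of the other anchors on its side, since it could then be eliminated. The margin is therefore positive. It is the value of a linear program whose data are entries of the scaled matrix. By Cramer's rule, it is at least an explicit number $\alpha>0$ of polynomial bit length.

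Run Algorithm 1 with this $\alpha$, with $\epsilon=0$, and with $r=1,2,\dots$, until the output reproduces the matrix. By Theorem 2, this happens for some $r\le\operatorname{gs}(M)$. Finally, undo the scaling and restore the zero rows and columns. ∎

In particular, the computed NMF is optimal whenever $\operatorname{gs}(M)=\operatorname{rank}_+(M)$. In that case the anchors can also be confined to a short list.

**Theorem 4 (List recovery).** *In the setting of Theorem 2, suppose that every nonnegative matrix within distance $E$ of $M$ has nonnegative rank at least $r$. Then one can compute in polynomial time a row set $\mathcal R'$ and a column set $\mathcal C'$, each of size at most $r$, with the following properties.*

*(i) Every anchor row or column of $M$ is within $23L\epsilon$ of a listed row or column of $A$.*

*(ii) One can compute in polynomial time $H',W'\ge0$ with*

$$\|A-A(:,\mathcal C')H'-W'A(\mathcal R',:)\|\le45L\epsilon.$$

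*(iii) In time $4^r$ times a polynomial, one can attain the same residual with at most $r$ listed indices in total, and with the identity constraints of (2).*

*Proof.* The hypothesis excludes the zero matrix, so $E<1$ and (13) holds.

For each diagonal entry of $X$ or $Y$, find a solution of (5) that maximizes it. Average these solutions, and put

$$\mathcal C'=\{j:z_j>0\},\qquad\mathcal R'=\{i:z_i<1\}.$$

By Property 7, these sets contain all the representatives. Together with Property 6, this gives (i).

Rounding the average gives a matrix within $E$ of $M$. Its width is therefore at least $r$, so (6) is an equality term by term. It follows that

$$|\mathcal C_\lambda|=\min\{|\mathcal R_\lambda|,|\mathcal C_\lambda|\}\ \text{ for }\lambda>0,\qquad|\mathcal R_\lambda|=\min\{|\mathcal R_\lambda|,|\mathcal C_\lambda|\}\ \text{ for }\lambda<1.$$

Summing over $\lambda$ gives $|\mathcal C'|\le r$ and $|\mathcal R'|\le r$.

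The reference point $(X^\circ,Y^\circ)$ shows that the linear program in (ii) is feasible. It also satisfies the identity constraints. For (iii), it therefore suffices to solve one linear program for each pair of subsets of $\mathcal R'$ and $\mathcal C'$ of total size at most $r$. ∎

**Remark 2.** Suppose that $\operatorname{gs}(M)=\operatorname{rank}_+(M)=r$. After the scaling in the proof of Theorem 3, Theorem 4 applies with $\epsilon=0$. It gives, in polynomial time, a solution of (4) with support size at most $2r$. By Theorem 1(iii), the factor 2 cannot be improved unless P = NP.

## 5 Conclusion

Layered co-separable factorizations contain the co-separable and generalized separable models as special cases. They make it possible to factor every GS matrix in polynomial time, stably under noise, even though finding its anchors is NP-hard.

We have not optimized the powers of $r$ and $1/\alpha$ in Theorem 2, and Algorithm 1 has not been tested numerically. It remains open whether the margin can be removed from the noisy guarantee, and whether the many linear programs used to build the order can be avoided.

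## References

[1] S. Arora, R. Ge, R. Kannan and A. Moitra. Computing a nonnegative matrix factorization – provably. *Proc. STOC*, 2012. arXiv:1111.0952.

[2] V. Bittorf, B. Recht, C. Ré and J. A. Tropp. Factoring nonnegative matrices with linear programs. *Proc. NIPS*, 2012. arXiv:1206.1270.

[3] J. Chen, L. Huang and Y. Wei. Coseparable nonnegative tensor factorization with t-CUR decomposition. arXiv:2401.16836, 2024.

[4] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition. Wiley, 1971.

[5] R. Ge and J. Zou. Intersecting faces: non-negative matrix factorization with new guarantees. *Proc. ICML*, 2015. arXiv:1507.02189.

[6] N. Gillis and R. Luce. Robust near-separable nonnegative matrix factorization using linear optimization. *J. Mach. Learn. Res.* 15, 2014.

[7] J. Holmerin. Vertex cover on 4-regular hyper-graphs is hard to approximate within $2-\epsilon$. *Proc. STOC*, 2002.

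[8] L. Lovász. Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973.

[9] A. Moitra. An almost optimal algorithm for computing nonnegative rank. *Proc. SODA*, 2013.

[10] J. Pan and N. Gillis. Generalized separable nonnegative matrix factorization. *IEEE Trans. Pattern Anal. Mach. Intell.* 43, 2021. arXiv:1905.12995.

[11] J. Pan and M. K. Ng. Co-separable nonnegative matrix factorization. arXiv:2109.00749, 2021.

[12] M. W. P. Savelsbergh. Preprocessing and probing techniques for mixed integer programming problems. *ORSA J. Comput.* 6, 1994.

[13] H. Schneider. The influence of the marked reduced graph of a nonnegative matrix on the Jordan form and on related properties: a survey. *Linear Algebra Appl.* 84, 1986.

[14] S. A. Vavasis. On the complexity of nonnegative matrix factorization. *SIAM J. Optim.* 20, 2009.
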